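\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\sA}{\mathscr{A}}
\newcommand{\sB}{\mathscr{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ox}{\otimes}
\newcommand{\ve}{\varepsilon}
\newcommand{\Petz}{\mathrm{P}}
\newcommand{\Sand}{\mathrm{S}}

\begin{document}

\title{A Short Proof of the Quantum Hoeffding Bound\\ for Convex Tensor-Stable Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the Hoeffding bound of Fang and Hayashi for composite correlated quantum hypotheses. The hypotheses are convex sets of finite-dimensional states that are stable under tensor products and not orthogonal on a single system. We absorb both target error probabilities into the states, after which both directions of the theorem come down to comparing one Chernoff coefficient with $1$. Beyond elementary inequalities, the proof uses only the minimax theorem for biaffine functions and the operator monotonicity of fractional powers. It shows that the error exponent equals the regularized Hoeffding divergence at every positive rate other than the zero-error threshold. At that threshold the exponent is infinite, and an example shows that the original statement needs this correction. We also give a short proof of Fang and Hayashi's strong converse exponent for an i.i.d.\ state against a convex, permutation-closed set. It keeps their range of rates and their differentiability assumption, but does not need a universal state.
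\end{abstract}

\section{Introduction}

A test between two statistical hypotheses can err in two ways, and lowering one error probability raises the other. For many independent copies of a quantum state $\rho$ or $\sigma$, the quantum Stein's lemma~\cite{HP91,ON00} identifies the relative entropy $D(\rho\|\sigma)$ as the critical decay rate of the Type-II error. If that error must be at most $2^{-nr}$ with $r$ below the critical rate, the Type-I error decays exponentially, as described by the quantum Hoeffding bound~\cite{Hay07,Nag06,ANSV08}. Above the critical rate it tends to one, at a speed determined in~\cite{MO15}.

Fang and Hayashi~\cite{FH} extended both exponents to \emph{composite correlated hypotheses}. Here the state of $n$ systems is known only to lie in a set $\sA_n$ or in a set $\sB_n$. A test $0\le M\le I$ has the worst-case errors
\begin{align}
\alpha(\sA_n,M):=\sup_{\rho\in\sA_n}\tr[\rho(I-M)],\qquad
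\beta(\sB_n,M):=\sup_{\sigma\in\sB_n}\tr[\sigma M],
\end{align}
and the quantity of interest is
\begin{align}
\alpha_{n,r}:=\min_{0\le M\le I}\big\{\alpha(\sA_n,M):\ \beta(\sB_n,M)\le 2^{-nr}\big\}.
\end{align}

\paragraph{Error exponent}
The main theorem of~\cite[Sec.~V]{FH} concerns convex, compact, tensor-stable sets that are not orthogonal on one system. It states that $-\frac1n\log\alpha_{n,r}$ tends to the regularized Hoeffding divergence $H_r^\infty$ for every positive $r$ below the regularized relative entropy. The lower bound there rests on two minimax results, namely a reduction to the worst pair of states~\cite[Lemma~31]{FFF} and an exchange of the optimizations over states and R\'enyi orders~\cite[Lemma~II.8]{MSW22}. The upper bound applies the G\"artner--Ellis theorem twice and then follows the optimal R\'enyi order as $r$ varies. This calls for several lemmas on strict convexity and on the regularity of the optimizer.

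We know of no other proof of this theorem. It is quoted and applied in~\cite{LLF26}, and the Hoeffding bounds of~\cite{HF26} replace stability by symmetry and smoothness assumptions. Sharp non-asymptotic estimates for a single pair of states have been obtained in~\cite{CL26,LVK26,NBHWX26}. We do not need them.

Our proof fixes a target exponent $h$ and asks one question: is
\begin{align}\label{eq:question}
\min_{0\le s\le1}\tr\big[(2^{nh}\rho)^s(2^{nr}\sigma)^{1-s}\big]\le1
\qquad\text{for all }\rho\in\sA_n,\ \sigma\in\sB_n\,?
\end{align}
If so, one minimax step gives a test with $2^{nh}\alpha+2^{nr}\beta\le1$, and this test meets both targets at once. If a single pair violates~\eqref{eq:question}, its tensor powers force $2^{nh}\alpha+2^{nr}\beta\to\infty$ for every sequence of tests. The argument needs neither compactness, nor the i.i.d.\ Hoeffding or Chernoff theorem, nor any large deviation theorem, and it never solves for an optimal order. The two estimates that it uses are versions of known ones, and we prove both in full. Our contribution is the reduction of the whole theorem to~\eqref{eq:question}.

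The endpoint $s=0$ in~\eqref{eq:question} singles out one rate $r_0$, the largest at which the Type-I error can always be made zero. At $r=r_0$ the statement in~\cite{FH} is false in general, already for i.i.d.\ commuting states (Example~\ref{ex:threshold}). We prove it at every other rate and show that the exponent at $r_0$ is infinite. This covers every instance in which the original statement is true (Remark~\ref{rem:threshold}).

\paragraph{Strong converse exponent}
The second theorem of~\cite[Sec.~VI]{FH} gives a general lower bound on the exponent of $1-\alpha_{n,r}$. It also gives a matching upper bound on an interval of rates under three conditions: the null hypothesis is one i.i.d.\ state; the alternative is convex, permutation closed and contains a universal state; and the regularized sandwiched R\'enyi divergence is differentiable in its order. We reprove this theorem with the same minimax step. A mixture of three states takes the place of the universal state, so that assumption can be dropped.

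Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:weighted} proves the two estimates. Section~\ref{sec:hoeffding} derives the Hoeffding bound from them. Section~\ref{sec:sc} treats the strong converse exponent, and Section~\ref{sec:discussion} concludes. The standard facts that we cite are stated in the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

The Hilbert space $\cH$ has finite dimension $d$, and $\sA_n,\sB_n$ are nonempty sets of states on $\cH^{\ox n}$ for $n\ge1$. Logarithms are binary, with $\log0=-\infty$. For an operator $X\ge0$, the power $X^0$ is the projection onto its support. A test is \emph{feasible} if $\beta(\sB_n,M)\le2^{-nr}$.

\subsection{Quantum divergences}

For $X,Y\ge0$ and $s\in[0,1]$, put
\begin{align}
Q_s(X,Y):=\tr[X^sY^{1-s}],\qquad Z(X,Y):=\min_{0\le s\le1}Q_s(X,Y).
\end{align}
We call $Z$ the Chernoff coefficient. Write $X=\sum_ix_i|u_i\rangle\langle u_i|$ and $Y=\sum_jy_j|v_j\rangle\langle v_j|$, with orthonormal eigenvectors and positive eigenvalues only. Then
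\begin{align}\label{eq:spectral}
Q_s(X,Y)=\sum_{i,j}x_i^s\,y_j^{1-s}\,|\langle u_i|v_j\rangle|^2 .
\end{align}
So $Q_s$ vanishes identically if the supports are orthogonal, and is otherwise positive and smooth on $[0,1]$. It is multiplicative under tensor products, and hence $Z$ is supermultiplicative.

The Petz R\'enyi divergence of order $s\in[0,1)$ is $D_{\Petz,s}(\rho\|\sigma):=\frac1{s-1}\log Q_s(\rho,\sigma)$. A divergence between two sets is the infimum over all pairs of their elements.

\begin{definition}[Hoeffding divergence and zero-error threshold]
For states $\rho,\sigma$ on $\cH^{\ox n}$, let
\begin{align}
H_{n,r}(\rho\|\sigma):=\sup_{0<s<1}\frac{s-1}{s}\big(nr-D_{\Petz,s}(\rho\|\sigma)\big).
\end{align}
For the two sequences of sets, let
\begin{align}
H_r^\infty:=\inf_{n\ge1}\frac1nH_{n,r}(\sA_n\|\sB_n),\qquad
r_0:=\inf_{n\ge1}\frac1nD_{\Petz,0}(\sA_n\|\sB_n).
\end{align}
\end{definition}

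In~\cite{FH}, $H_r^\infty$ is introduced as a limit and then identified with this infimum. For $r\ne r_0$ the convergence will come out of our proof.

The definitions give, for every real $h$,
\begin{align}
\log Q_s(2^{nh}\rho,2^{nr}\sigma)&=s\Big[nh-\frac{s-1}{s}\big(nr-D_{\Petz,s}(\rho\|\sigma)\big)\Big],\qquad 0<s<1,\label{eq:key}\\
\log Q_0(2^{nh}\rho,2^{nr}\sigma)&=nr-D_{\Petz,0}(\rho\|\sigma).\label{eq:key0}
\end{align}
The infimum over $s$ of the bracket in~\eqref{eq:key} is $nh-H_{n,r}(\rho\|\sigma)$.

\section{Optimal weighted error probability}\label{sec:weighted}

For $X,Y\ge0$ of arbitrary trace, define
\begin{align}
e(X,Y):=\min_{0\le M\le I}\big\{\tr[X(I-M)]+\tr[YM]\big\}.
\end{align}
We bound $e$ by $Z$ from both sides. The upper estimate is due to Audenaert et al.~\cite{ACM07}, and we reproduce Ozawa's proof of it from~\cite{JOPS12}.

\begin{lemma}[Upper estimate]\label{lem:upper}
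For all $X,Y\ge0$, we have $e(X,Y)\le Z(X,Y)$.
\end{lemma}

\begin{proof}
Let $\Delta$ be the positive part of $X-Y$. The test $M=\Delta^0$ shows that $e(X,Y)\le\tr X-\tr\Delta$. The operator $W:=Y+\Delta$ dominates both $X$ and $Y$. For $0<s<1$, operator monotonicity (Lemma~\ref{lem:LH}) therefore gives
\begin{align}
\tr X-Q_s(X,Y)\le\tr[X^s(W^{1-s}-Y^{1-s})]\le\tr[W^s(W^{1-s}-Y^{1-s})]\le\tr W-\tr Y=\tr\Delta .
\end{align}
Thus $e(X,Y)\le Q_s(X,Y)$, and the cases $s=0,1$ follow by continuity.
\end{proof}

The lower estimate combines the argument of Nussbaum and Szko\l a~\cite{NS09} with the tilting of Shannon, Gallager and Berlekamp~\cite{SGB67}, as does Dalai's bound~\cite[Theorem~4]{Dal13}. We tilt at the minimizer of $Q_s$, which is allowed to be an endpoint, so no condition on supports or strict convexity is needed.

\begin{lemma}[Lower estimate]\label{lem:lower}
Let $X=\bigotimes_{k=1}^NX_k$ and $Y=\bigotimes_{k=1}^NY_k$ with $X_k,Y_k\ge0$. Let $c\ge0$ satisfy $|\log(x/y)|\le c$ for every $k$ and all positive eigenvalues $x$ of $X_k$ and $y$ of $Y_k$. Then
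\begin{align}
e(X,Y)\ge2^{-1-c\sqrt N}\,Z(X,Y).
\end{align}
\end{lemma}

\begin{proof}
Assume $Z:=Z(X,Y)>0$, and use product eigenvectors in~\eqref{eq:spectral}. Every test satisfies $M\ge M^2$ and $I-M\ge(I-M)^2$. By Bessel's inequality and $|a|^2+|b|^2\ge\frac12|a+b|^2$,
\begin{align}
\tr[X(I-M)]+\tr[YM]
&\ge\sum_{i,j}\Big(x_i|\langle u_i|(I-M)|v_j\rangle|^2+y_j|\langle u_i|M|v_j\rangle|^2\Big)\notag\\
&\ge\frac12\sum_{i,j}\min\{x_i,y_j\}\,|\langle u_i|v_j\rangle|^2.\label{eq:NS}
\end{align}
Let $s\in[0,1]$ minimize $Q_s(X,Y)$. Draw $(i,j)$ with probability $x_i^sy_j^{1-s}|\langle u_i|v_j\rangle|^2/Z$, and put $L:=\log(x_i/y_j)$. The mean $\mu:=\EE L$ is the derivative of $\log Q_s$ at the minimizer. So $\mu\le0$ if $s>0$, and $\mu\ge0$ if $s<1$. Consequently,
\begin{align}
\log\frac{\min\{x_i,y_j\}}{x_i^sy_j^{1-s}}=\min\{(1-s)L,\,-sL\}\ge\min\{(1-s)(L-\mu),\,-s(L-\mu)\}\ge-|L-\mu|.
\end{align}
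Inserting this in~\eqref{eq:NS} and applying Jensen's inequality, we get
\begin{align}
2\,e(X,Y)\ge Z\;\EE\,2^{-|L-\mu|}\ge Z\,2^{-\EE|L-\mu|}\ge Z\,2^{-\sqrt{\Var L}}.
\end{align}
The law of $(i,j)$ is a product over the $N$ factors. Hence $L$ is a sum of $N$ independent terms of modulus at most $c$, and $\Var L\le c^2N$.
\end{proof}

\section{Quantum Hoeffding bound for sets of states}\label{sec:hoeffding}

We keep the labels of~\cite{FH} for the assumptions. Their assumption (C2), compactness, will not be used.

\begin{assumption}
The following conditions are understood for all $m,n\ge1$.
\begin{itemize}
\item (C1) The sets $\sA_n$ and $\sB_n$ are convex.
\item (C3) $\sA_m\ox\sA_n\subseteq\sA_{m+n}$ and $\sB_m\ox\sB_n\subseteq\sB_{m+n}$.
\item (C4) Some $\rho\in\sA_1$ and $\sigma\in\sB_1$ are not orthogonal. Equivalently, $D_{\Petz,s}(\sA_1\|\sB_1)<\infty$ for $0<s<1$.
\end{itemize}
\end{assumption}

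\begin{theorem}[Hoeffding bound]\label{thm:main}
Let $r>0$.
\begin{itemize}
\item Under (C1), for every $n$,
\begin{align}\label{eq:lowerbound}
-\log\alpha_{n,r}\ge H_{n,r}(\sA_n\|\sB_n).
\end{align}
If moreover $r\le r_0$, then $\alpha_{n,r}=0$ for every $n$.
\item Under (C3) and (C4), if $r\ne r_0$, then
\begin{align}\label{eq:upperbound}
\limsup_{n\to\infty}-\frac1n\log\alpha_{n,r}\le H_r^\infty=\lim_{n\to\infty}\frac1nH_{n,r}(\sA_n\|\sB_n).
\end{align}
\end{itemize}
Hence, under (C1), (C3) and (C4),
\begin{align}
\lim_{n\to\infty}-\frac1n\log\alpha_{n,r}=
\begin{cases}H_r^\infty,&r\ne r_0,\\ +\infty,&r=r_0.\end{cases}
\end{align}
\end{theorem}

Given a real number $h$, a \emph{weighted pair of length $n$} is a pair $(2^{nh}\rho,2^{nr}\sigma)$ with $\rho\in\sA_n$ and $\sigma\in\sB_n$.

\subsection{Proof of the lower bound}

Let $nh<H_{n,r}(\sA_n\|\sB_n)$. By~\eqref{eq:key}, every weighted pair of length $n$ has $Z\le1$. The tests form a compact convex set and $\sA_n\times\sB_n$ is convex. So the minimax theorem (Lemma~\ref{lem:minimax}) and Lemma~\ref{lem:upper} give
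\begin{align}
\min_{0\le M\le I}\big\{2^{nh}\alpha(\sA_n,M)+2^{nr}\beta(\sB_n,M)\big\}
=\sup_{\rho\in\sA_n,\ \sigma\in\sB_n}e(2^{nh}\rho,2^{nr}\sigma)\le1.
\end{align}
The minimizing test is therefore feasible, and $\alpha_{n,r}\le2^{-nh}$. Letting $nh$ increase to $H_{n,r}(\sA_n\|\sB_n)$ proves~\eqref{eq:lowerbound}.

If $r\le r_0$, then~\eqref{eq:key0} gives $Z\le Q_0\le1$ for every weighted pair, whatever $h$ is. The same argument then applies to all $h$, so $\alpha_{n,r}=0$.\hfill$\square$

\subsection{Proof of the upper bound}

If $r<r_0$, letting $s\to0$ in the definition shows that $H_{n,r}(\rho\|\sigma)=\infty$ for all $n$ and all pairs. Then $H_r^\infty=\infty$, and in that case~\eqref{eq:upperbound} is trivial. So let $r>r_0$, and fix a real $h>H_r^\infty$. By (C3), a tensor product of weighted pairs is a weighted pair.

\emph{Step 1: some weighted pair has $Z>1$.}
Since $h>H_r^\infty$, Eq.~\eqref{eq:key} provides a weighted pair $(X',Y')$ and a $\delta>0$ with
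\begin{align}
\log Q_s(X',Y')\ge\delta s\qquad(0\le s\le1).
\end{align}
Since $r>r_0$, Eq.~\eqref{eq:key0} provides a weighted pair $(X'',Y'')$ with $\eta:=\log Q_0(X'',Y'')>0$. As $\log Q_s(X'',Y'')$ is smooth on $[0,1]$, every large enough integer $l$ satisfies
\begin{align}
\log Q_s(X'',Y'')\ge\eta-l\delta s\qquad(0\le s\le1).
\end{align}
The weighted pair $(X,Y):=\big((X')^{\ox l}\ox X'',\,(Y')^{\ox l}\ox Y''\big)$ then has $\log Z(X,Y)\ge\eta>0$. Let $m$ be its length.

\emph{Step 2: tensor powers.}
By (C4), some weighted pair $(X_1,Y_1)$ of length one has $Z>0$. As in~\cite{FH}, we use it to fill the leftover systems. For $n=km+j$ with $0\le j<m$, put
\begin{align}
X^{(n)}:=X^{\ox k}\ox X_1^{\ox j},\qquad Y^{(n)}:=Y^{\ox k}\ox Y_1^{\ox j}.
\end{align}
This is a weighted pair of length $n$, and $\log Z(X^{(n)},Y^{(n)})\ge\eta n/m-O(1)$ by supermultiplicativity. It has at most $n$ factors, of two fixed kinds, so Lemma~\ref{lem:lower} applies with $c$ independent of $n$. Evaluating the weighted error at an optimal feasible test, we obtain
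\begin{align}
2^{nh}\alpha_{n,r}+1\ \ge\ e(X^{(n)},Y^{(n)})\ \ge\ 2^{\eta n/m-O(\sqrt n)}\ \longrightarrow\ \infty .
\end{align}
Hence $\alpha_{n,r}\ge2^{-nh}$ for large $n$. Also $Z(X^{(n)},Y^{(n)})\ge1$ for large $n$, and then~\eqref{eq:key} gives $H_{n,r}(\sA_n\|\sB_n)\le nh$. Letting $h$ decrease to $H_r^\infty$ proves both claims in~\eqref{eq:upperbound}, and completes the proof of Theorem~\ref{thm:main}.\hfill$\square$

\subsection{The threshold rate}

The statement in~\cite{FH} does not exclude $r=r_0$. The next example shows that the exclusion is necessary. The jump of the i.i.d.\ error exponent at this rate is well known~\cite{ANSV08}. We borrow the two states from Lin, Li and Fang~\cite[Theorem~6]{LLF26}, who couple them to an auxiliary system in order to separate two regularizations of the Hoeffding divergence.

\begin{example}\label{ex:threshold}
Let $\sA_n=\{\rho^{\ox n}\}$ and $\sB_n=\{\sigma^{\ox n}\}$, where $\rho=\operatorname{diag}(\frac34,\frac14,0)$ and $\sigma=\operatorname{diag}(\frac14,\frac14,\frac12)$. Then $Q_s(\rho,\sigma)=(1+3^s)/4$, so $r_0=1<\frac34\log3=D(\rho\|\sigma)$. All hypotheses of~\cite{FH} thus hold at $r=1$. The test $(\rho^0)^{\ox n}$ has Type-II error $2^{-n}$ and Type-I error zero, so the exponent is infinite. However,
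\begin{align}
H_1^\infty=\sup_{0<s<1}\Big(1-\frac1s\log\frac{1+3^s}{2}\Big)=1-\frac12\log3<\infty .
\end{align}
The supremum is approached only as $s\to0$, whereas the proof in~\cite{FH} relies on an interior maximizer.
\end{example}

\begin{remark}\label{rem:threshold}
Theorem~\ref{thm:main} also decides whether the inequality in~\eqref{eq:upperbound} holds at $r=r_0>0$, assuming only (C3) and (C4). The convex hulls of $\sA_n$ and $\sB_n$ satisfy (C1), (C3) and (C4). Passing to them leaves $\alpha_{n,r}$ unchanged and increases neither $H_r^\infty$ nor $r_0$. If the threshold strictly decreases, the upper bound for the hulls gives the inequality at $r_0$. Otherwise $\alpha_{n,r_0}=0$ for all $n$, and the inequality holds exactly when $H_{r_0}^\infty=\infty$.
\end{remark}

\section{Strong converse exponent for sets of states}\label{sec:sc}

For $s>1$, the sandwiched R\'enyi divergence is
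\begin{align}
D_{\Sand,s}(\rho\|\sigma):=\frac1{s-1}\log\tr\Big[\big(\sigma^{\frac{1-s}{2s}}\rho\,\sigma^{\frac{1-s}{2s}}\big)^s\Big]
\end{align}
if $\rho^0\le\sigma^0$, and $+\infty$ otherwise. We let $D_{\Sand,1}$ be the relative entropy. The Hoeffding anti-divergence of the two sets is
\begin{align}
H^*_{n,r}:=\sup_{\rho\in\sA_n,\ \sigma\in\sB_n}\ \sup_{s>1}\ \frac{s-1}{s}\big(nr-D_{\Sand,s}(\rho\|\sigma)\big).
\end{align}
An operator on $\cH^{\ox n}$ is \emph{symmetric} if it commutes with all permutations of the $n$ systems. To \emph{symmetrize} an operator is to average its conjugates by these permutations.

\begin{assumption}
(C5) For every $n$, permuting the systems maps $\sB_n$ into itself.
\end{assumption}

\begin{theorem}[Strong converse exponent]\label{thm:sc}
Let $r>0$.
\begin{itemize}
\item For arbitrary sets and every $n$, we have $-\log(1-\alpha_{n,r})\ge H^*_{n,r}$.
\item Let $\sA_n=\{\rho_n\}$ with $\rho_n$ symmetric, for instance $\rho_n=\rho^{\ox n}$, and assume (C1) and (C5). Suppose that $g(s):=\lim_n\frac1nD_{\Sand,s}(\rho_n\|\sB_n)$ exists and defines a real-valued differentiable function on $[1,\infty)$. If $g(1)<r<\sup_{s>1}g(s)$, then
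\begin{align}\label{eq:sc}
\lim_{n\to\infty}-\frac1n\log(1-\alpha_{n,r})=\lim_{n\to\infty}\frac1nH^*_{n,r}=E:=\sup_{s>1}\frac{s-1}{s}\big(r-g(s)\big).
\end{align}
\end{itemize}
\end{theorem}

\begin{remark}
Compared with~\cite{FH}, Eq.~\eqref{eq:sc} requires neither a universal state in $\sB_n$ nor stability. The lower bound is the standard argument, as in~\cite{MO15,FH}. In the upper bound, the use of pinching follows~\cite{MO15,HT16}. Mixing a given alternative with other members of $\sB_n$ is a device from Hayashi and Yamasaki's proof of the generalized Stein's lemma~\cite{HY24}. Inequality~\eqref{eq:three} is a pointwise form of the usual tilting step behind the G\"artner--Ellis lower bound.
\end{remark}

\subsection{Proof of the lower bound}

Let $M$ be feasible, and let $\rho\in\sA_n$, $\sigma\in\sB_n$ and $s>1$ satisfy $D_{\Sand,s}(\rho\|\sigma)<\infty$. Data processing (Lemma~\ref{lem:sand}) under the measurement $\{M,I-M\}$ gives
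\begin{align}
\big(1-\alpha(\sA_n,M)\big)^s\le(\tr[\rho M])^s\le2^{(s-1)D_{\Sand,s}(\rho\|\sigma)}(\tr[\sigma M])^{s-1}\le2^{-(s-1)(nr-D_{\Sand,s}(\rho\|\sigma))}.
\end{align}
Taking $s$-th roots and optimizing proves the first claim.\hfill$\square$

\subsection{Proof of the upper bound}

Fixing $s$ in the definition of $H^*_{n,r}$ shows that $\liminf_n\frac1nH^*_{n,r}\ge E$. In view of the lower bound, it remains to prove $\limsup_n-\frac1n\log(1-\alpha_{n,r})\le E$.

\emph{Step 1: parameters.}
Put $\psi(u):=u\,g(1+u)$ for $u\ge0$. The function $g$ is nondecreasing by Lemma~\ref{lem:sand}. By the conditions on $r$, the function $(ur-\psi(u))/(1+u)$ is zero at $u=0$, positive for small $u>0$ and negative for large $u$. It therefore attains its maximum $E$ at some $t>0$, where its derivative vanishes. With $\lambda:=\psi'(t)$, this means
\begin{align}\label{eq:stationary}
\lambda=r-E,\qquad\psi(t)=t\lambda-E.
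\end{align}
Fix $\ve>0$, and choose $\delta\in(0,t)$ such that
\begin{align}\label{eq:delta}
\psi(t\pm\delta)<\psi(t)\pm\delta\lambda+\delta\ve .
\end{align}
Set $a:=2^{n(\lambda-\ve)}$, $b:=2^{n(\lambda+\ve)}$ and $\theta:=2^{-n(E+(t+2)\ve)}$. For large $n$, pick $\sigma_\pm\in\sB_n$ with
\begin{align}
D_{\Sand,1+t\pm\delta}(\rho_n\|\sigma_\pm)\le D_{\Sand,1+t\pm\delta}(\rho_n\|\sB_n)+1<\infty .
\end{align}
By (C1), (C5) and data processing, we may take $\sigma_\pm$ symmetric.

\emph{Step 2: a test against one alternative.}
Let $\sigma\in\sB_n$ be symmetric, and put $\omega:=(\sigma+\sigma_++\sigma_-)/3\in\sB_n$. The spectral projections of $\omega$ are linearly independent symmetric operators. The symmetric operators form a space of dimension $\binom{n+d^2-1}{n}$, so $\omega$ has $v\le(n+1)^{d^2}$ distinct eigenvalues.

Measure in a common eigenbasis of $\omega$ and the pinched state $\cP_\omega(\rho_n)$. The outcome distributions $p$ of $\rho_n$ and $q$ of $\omega$ list the eigenvalues of $\cP_\omega(\rho_n)$ and of $\omega$. Since $\rho_n^0\le\omega^0$, the ratio $\ell:=p/q$ is finite on the support of $p$. Uniformly in $\sigma$,
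\begin{align}
\EE_p\,\ell^{\,t}&\ge v^{-1-t}\,2^{tD_{\Sand,1+t}(\rho_n\|\omega)}\ge2^{n\psi(t)-o(n)},\label{eq:mid}\\
\EE_p\,\ell^{\,t\pm\delta}&\le3^{t\pm\delta}\,2^{(t\pm\delta)D_{\Sand,1+t\pm\delta}(\rho_n\|\sigma_\pm)}\le2^{n\psi(t\pm\delta)+o(n)}.\label{eq:sides}
\end{align}
The first line uses $\rho_n\le v\,\cP_\omega(\rho_n)$ (Lemma~\ref{lem:pinch}), the monotonicity of $A\mapsto\tr A^{1+t}$ on positive operators, and $\omega\in\sB_n$. The second uses $\omega\ge\sigma_\pm/3$ and data processing.

Considering the cases $\ell\le a$, $\ell>b$ and $a<\ell\le b$ shows that
\begin{align}\label{eq:three}
\ell^{\,t}\le a^{\delta}\ell^{\,t-\delta}+b^{-\delta}\ell^{\,t+\delta}+b^{t}\,\mathbf 1\{\ell>a\}.
\end{align}
Take expectations under $p$. By~\eqref{eq:delta}, \eqref{eq:mid} and~\eqref{eq:sides}, the first two terms on the right are exponentially smaller than the left side. Using~\eqref{eq:stationary}, we conclude that
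\begin{align}
p\{\ell>a\}\ge b^{-t}\,2^{n\psi(t)-o(n)}=2^{-n(E+t\ve)-o(n)}\ge2\theta
\end{align}
for all large $n$, uniformly in $\sigma$. The projection $S$ onto the outcomes with $\ell>a$ satisfies $\tr[\sigma S]\le3\,q\{\ell>a\}\le\frac3a\,p\{\ell>a\}$. Therefore
\begin{align}
\tr\big[(\rho_n-\tfrac a6\sigma)S\big]\ge\tfrac12\,p\{\ell>a\}\ge\theta .
\end{align}

\emph{Step 3: a test against all alternatives.}
By Lemma~\ref{lem:minimax}, a single test $M$ satisfies $\tr[(\rho_n-\frac a6\sigma)M]\ge\theta$ for all symmetric $\sigma\in\sB_n$. After symmetrizing $M$, this holds for all $\sigma\in\sB_n$, by (C1) and (C5). In particular $\tr[\rho_nM]\ge\theta$, so $M':=\theta M/\tr[\rho_nM]$ is a test. It satisfies $\tr[\rho_nM']=\theta$ and, by~\eqref{eq:stationary},
\begin{align}
\beta(\sB_n,M')\le\frac{6\theta}{a}=6\cdot2^{-n(r+(t+1)\ve)}\le2^{-nr}
\end{align}
for large $n$. Thus $1-\alpha_{n,r}\ge\theta$, and letting $\ve\to0$ finishes the proof.\hfill$\square$

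\section{Discussion}\label{sec:discussion}

Once the target errors are absorbed into the states, each assumption in the Hoeffding bound has one role. Convexity turns pairwise tests into a single test. Stability amplifies one pair with Chernoff coefficient above $1$. Nonorthogonality fills the leftover systems. The weight $2^{nh}$ has no effect on $Q_0$, which is why the rate $r_0$ is exceptional.

For the strong converse exponent, our proof still needs a single null state, permutation symmetry and differentiability of $g$. We do not settle whether~\eqref{eq:sc} holds without them.

\appendices
\section{Useful lemmas}

The following standard results are used without proof. Theorem~\ref{thm:main} needs only the first two.

\begin{lemma}[Minimax theorem~\cite{Sion58}]\label{lem:minimax}
Let $K$ and $C$ be nonempty convex subsets of finite-dimensional real vector spaces, with $K$ compact. If $f:K\times C\to\mathbb R$ is affine in each variable, then $\min_{x\in K}\sup_{y\in C}f(x,y)=\sup_{y\in C}\min_{x\in K}f(x,y)$.
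\end{lemma}

\begin{lemma}[L\"owner--Heinz inequality~\cite{Bha97}]\label{lem:LH}
If $0\le A\le B$ and $0<s<1$, then $A^s\le B^s$.
\end{lemma}

\begin{lemma}[Sandwiched R\'enyi divergence~\cite{Bei13}]\label{lem:sand}
For states $\rho,\sigma$, the quantity $D_{\Sand,s}(\rho\|\sigma)$ is nondecreasing in $s>1$. For each $s>1$, it does not increase when the same quantum channel is applied to both states.
\end{lemma}

\begin{lemma}[Pinching inequality~\cite{Hay02}]\label{lem:pinch}
Let $P_1,\dots,P_v$ be the spectral projections of a Hermitian operator $\omega$, and let $\cP_\omega(\rho):=\sum_kP_k\rho P_k$. Then $\rho\le v\,\cP_\omega(\rho)$ for all $\rho\ge0$.
\end{lemma}

\section*{Further attribution}

Exponentially weighted sums of the two errors already underlie the i.i.d.\ proofs in~\cite{Hay07,Nag06,ANSV08}, and~\eqref{eq:key} is a form of the scaling law~\cite[Eq.~(II.9)]{MSW22}. The minimax step in Section~\ref{sec:hoeffding} is the one that Fang uses with fixed priors for the composite Chernoff bound~\cite[Lemma~14]{Fang25}.

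\end{document}
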